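\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{times}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\Sc}{{\cal S}}
\newcommand{\Dc}{{\cal D}}
\newcommand{\Ec}{{\cal E}}
\newcommand{\Nc}{{\cal N}}
\newcommand{\Jc}{{\cal J}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\tI}{\tilde I}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\bv}[1]{\mathbf{#1}}

\newtheorem{MyTheorem}{Theorem}
\newtheorem{MyLemma}{Lemma}
\newtheorem{MyRemark}{Remark}

\title{Short Message Noisy Network Coding with\\ Rate Splitting and Masked Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some relays of a network decode and others quantize, the quantizing relays interfere with the decoding ones. Mari\'c and Hui reduced this interference by rate splitting. We show that a relay can instead decode the sum of the desired and the interfering codeword and leave the cancellation to the destination. The result is a single-letter achievable rate for discrete memoryless networks with one source, one destination and any number of relays. It contains the rates of Mari\'c and Hui and of Wu and Xie, and a variant of it contains the rate of Lee and Chung. It is the capacity of a class of finite-field multihop networks with additive interference. On one binary two-relay channel it achieves capacity while none of the three earlier rates exceeds half of capacity, and on a second family of such channels the ratio is unbounded. For the Gaussian two-relay channel in which only the first relay hears the source, the gap to the cut-set bound vanishes, uniformly in the interference gain, as the first hop becomes strong and the capacity of the last link exceeds that bound by a growing margin.
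\end{abstract}

\section{Introduction}
The capacity of a relay network is known only in special cases. Most lower bounds rest on two operations introduced in \cite{CoverElGamal79}: a relay either uses decode-and-forward (DF) or quantizes what it receives. Quantization extends to arbitrary networks through {\it noisy network coding} (NNC) \cite{Avestimehr2011}, \cite{NNC} and its {\it short message} form (SNNC) \cite{YassaeeAref2011}, \cite{HouKramer}. {\it Mixed} strategies assign DF to some relays and quantization to the others \cite{KGG}, \cite{HouKramer}. Their weak point is that a DF relay cannot predict what a quantizing relay will send, and so receives that signal as interference.

Two remedies have been proposed. For two relays, Mari\'c and Hui \cite{MaricHui} send the quantization index in two layers, one of which the DF relay decodes; they left larger networks open. Wu and Xie \cite{WuXie} and Behboodi and Piantanida \cite{BP} let a DF relay decode whole quantization indices together with the message. Both remedies spend part of the capacity into the DF relay on decoding the interference. In another direction, Lee and Chung \cite{LeeChung} combined NNC with distributed DF \cite{DDF}, so that every relay both decodes in part and quantizes. These are the strongest general single-letter bounds that we know of.

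In this paper, we let a relay remove the noise and {\it keep} the interference. If the source and the quantizing relay use cosets of one linear code, the sum of their codewords also lies in a coset of that code. On an additive channel, this sum can be as easy to decode as the source codeword would be without interference. The relay then holds a clean copy of the message, masked by the other relay's index, and forwards it. The index is meant for the destination, which can therefore remove the mask. We call this {\it masked decoding}. Our analysis treats it and rate splitting as two instances of one operation, namely imposing parity checks on the channel inputs.

Our contributions are as follows.
\begin{enumerate}
\item We derive an achievable rate for any number of relays (Theorem~\ref{thm:main}). It contains the rate of \cite{WuXie}, and the rate of \cite{MaricHui} with one of its five constraints deleted (Theorem~\ref{thm:two}). A variant contains the rate of \cite{LeeChung} (Theorem~\ref{thm:pdf}).
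\item We find the capacity of a class of finite-field multihop networks in which uniform inputs are optimal. It does not depend on the interference gains (Theorem~\ref{thm:cap}).
\item We give two binary two-relay channels on which the new rate is the capacity. The bounds named above, optimized over all their auxiliary variables, lose at least a factor of two on the first and an arbitrarily large factor on the second (Theorem~\ref{thm:sep}).
\item For Gaussian two-relay channels in which only the first relay hears the source, and whose first and last links are strong enough, we determine the capacity to within an arbitrarily small gap for every interference gain (Theorem~\ref{thm:gauss}).
\end{enumerate}

Several ingredients are known. Decoding a sum with a common linear code is due to K\"orner and Marton \cite{KM} and, over channels, to Nazer and Gastpar \cite{NG}. Song and Devroye \cite{SD} used lattices in two-hop networks to cancel a relay's interference at a destination that knows it, and Hong and Caire \cite{HC} applied compute-and-forward to interference between half-duplex relays. Rate conditions indexed by subspaces appear in \cite{Lalitha} and \cite{LimAlg}. Treating bin indices as shared randomness follows \cite{OSRB}. What we add is an exact single-letter evaluation of the mixed strategies under shared parity checks, and the capacity and separation results that follow from it.

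\section{Main Result}
Logarithms are to base two. We write $X_{\Sc}=(X_j: j\in\Sc)$ and $X_{a:b}=(X_a,\ldots,X_b)$, which is empty if $a>b$.

Node $1$ is the source, nodes $2,\ldots,K-1$ are relays, and node $K$ is the destination. The channel $P(y_{2:K}|x_{1:K-1})$ is memoryless with finite alphabets. The source encodes a uniform message $W$, and each relay input is a function of that relay's earlier outputs. Achievable rates and capacity are defined through the average error probability. An input may have auxiliary components that the channel ignores, such as the layer $X_{30}$ in $X_3=(X_{30},X_{31})$. The two-relay channel of \cite{MaricHui} is the case $K=4$.

Number the relays so that $2,\ldots,M$ use DF, in this order; $M=1$ means that none does. The other relays form the set $\Nc$. With a time-sharing variable $Q$, the inputs have a distribution
\begin{equation}\label{eq:pmf}
P(q)P(x_{1:M}|q)\prod_{j\in\Nc}P(x_j|q).
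\end{equation}

Fix a finite field $\Fq$ and $G\ge 0$ {\it checks}. Check $g$ consists of a number $\rho_g\ge0$ and a vector $A_g\in\Fq^{d_g}$. Each entry of $A_g$ is a function either of $X_{1:M}$ or of a single $X_j$, $j\in\Nc$. In the code, the $d_g$ corresponding sequences lie in cosets of one linear code whose redundancy is $\rho_g$ bits per symbol.

For a tuple $L=(L_1,\ldots,L_G)$ of subspaces $L_g\subseteq\Fq^{d_g}$, let $A_L$ be the collection of all $\ell^TA_g$ with $\ell\in L_g$, and let $\rho(L)=\sum_g\rho_g\dim L_g$. Let $F$ be the tuple of full spaces. For random variables $B,B',D$, define
\begin{align}
\sigma(B)&=\min_L\big\{H(A_L|B)+\rho(F)-\rho(L)\big\},\label{eq:sigma}\\
\tI(B;B'|D)&=I(B;B'|D)+\sigma(BD)+\sigma(B'D)-\sigma(BB'D)-\sigma(D).\label{eq:tI}
\end{align}
We show in the Appendix that $\tI$ is the mutual information per symbol once the checks are imposed. Note that $\sigma(B)=0$ if $B$ determines every $A_g$.

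Each relay $j\in\Nc$ picks a tuple of subspaces $\Lambda$ and decodes $T_j=A_\Lambda$. We call $T_j$ {\it decodable} if
\begin{equation}\label{eq:dec}
H(A_\Lambda|A_LX_jY_jQ)\le\rho(\Lambda)-\rho(L)\quad\text{for all }L\subseteq\Lambda,
\end{equation}
where inclusion is componentwise. A constant $T_j$ is always decodable. The relay then quantizes $(Y_j,T_j)$ with a test channel $P(\hat y_j|x_jy_jt_jq)$.

\begin{MyTheorem}\label{thm:main}
{\it (Any number of relays)} Fix a distribution \eqref{eq:pmf}, checks, decodable $T_j$ and test channels. The rate $R$ is achievable if, for each node $k\in\{2,\ldots,M\}\cup\{K\}$, there is a set $\Dc\subseteq\Nc$ such that
\begin{equation}\label{eq:main}
R<\tI(X_{1:M}X_{\Sc};\hat Y_{\Sc^c}Y_k|X_{k:M}X_{\Sc^c}Q)-\tI(\hat Y_{\Sc};Y_{\Sc}T_{\Sc}|X_{1:M}X_{\Dc}\hat Y_{\Sc^c}Y_kQ)
\end{equation}
for all $\Sc\subseteq\Dc$, where $\Sc^c=\Dc\setminus\Sc$.
\end{MyTheorem}

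All proofs are in the Appendix.

\begin{MyRemark}\label{rem:WX}
Without checks, $\tI=I$ and every $T_j$ is constant. Theorem~\ref{thm:main} is then exactly \cite[Thm.~2.2]{WuXie}, which includes multihop DF, NNC and the mixed rate of \cite{HouKramer}. We use this case in the proof.
\end{MyRemark}

For two relays, a single check gives the following explicit rates. Let $\bar X=(X_1,X_2)$, $X_3=(X_{30},X_{31})$ and $\kappa=I(\hat Y_3;Y_3|\bar XX_3Y_4)$.

\begin{MyTheorem}\label{thm:two}
{\it (Two relays)} Fix $P(x_1x_2)P(x_{30}x_{31})P(\hat y_3|x_3y_3)$, and suppose that
\begin{align}
R&<I(\bar X;\hat Y_3Y_4|X_3),\label{eq:c1}\\
R&<I(\bar XX_3;Y_4)-\kappa.\label{eq:c2}
\end{align}
Then $R$ is achievable in each of two cases.

{\it (a) Rate splitting:}
\begin{align}
R&<I(X_1;Y_2|X_2X_{30}),\label{eq:a1}\\
2R&<I(X_1X_{30};Y_2|X_2)+I(\bar XX_{31};Y_4|X_{30})-\kappa.\label{eq:a2}
\end{align}

{\it (b) Masked decoding:} $X_1$ and $X_2$ are independent, the alphabets of $X_1$ and $X_{30}$ are identified with subsets of $\Fq$, and
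\begin{align}
R&<r_1,\label{eq:b1}\\
R&<r_1+I(X_3;Y_4|X_2)-\kappa,\label{eq:b2}\\
R&<r_3+I(\bar XX_{31};Y_4|X_{30})-\kappa,\label{eq:b3}\\
R&<r_1+r_3+I(X_{31};Y_4|\bar XX_{30})-\kappa,\label{eq:b4}
\end{align}
where $r_1=H(X_1)-H(X_1+X_{30}|X_2Y_2)$ and $r_3=H(X_{30})-H(X_1+X_{30}|X_2Y_2)$.
\end{MyTheorem}

\begin{MyRemark}
The main theorem of \cite{MaricHui} requires \eqref{eq:c1}--\eqref{eq:a2} and also
$R<I(X_1X_{30};Y_2|X_2)+I(X_{31};Y_4|\bar XX_{30})-\kappa$.
By part (a), the latter constraint can be deleted.
\end{MyRemark}

\begin{MyRemark}
The factor $2$ in \eqref{eq:a2} arises because the message and the layer $X_{30}$ share the channel into node $2$. Its counterpart \eqref{eq:b3} has no such factor. In return, node $2$ no longer knows $W$, and so does not transmit coherently with the source.
\end{MyRemark}

The same construction applies when the relays decode only in part. Let $X=X_{1:K}$ with $X_K$ constant, and take auxiliary variables $U=U_{2:K}$ and $V=V_{2:K}$ with a distribution $P(x_1uv)\prod_{k=2}^KP(x_k|v_k)$. Each entry of a check is now a function of $(X_1,U,V)$ or of a single $X_k$. Condition \eqref{eq:dec} is used with $U_kV_kX_kY_k$ in place of $X_jY_jQ$, and the test channels are $P(\hat y_k|u_kv_kx_ky_kt_k)$. A bar over a set denotes its complement in $\{2,\ldots,K\}$, and $\Ec[k]=\{j\in\Ec:j<k\}$.

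\begin{MyTheorem}\label{thm:pdf}
{\it (Partial decoding at the relays)} The rate $R$ is achievable if
\begin{align}
R<{}&\tI(X_1V_{\Sc};U_{\bar\Sc}X_{\bar\Dc}\hat Y_{\bar\Dc}Y_K|V_{\bar\Sc})+\tI(X_{\Dc}U_{\Sc};\hat Y_{\bar\Dc}Y_K|X_1X_{\bar\Dc}VU_{\bar\Sc})\nonumber\\
&-\tI(\hat Y_{\Dc};Y_{\Dc}T_{\Dc}|XUV\hat Y_{\bar\Dc}Y_K)-\sum_{k\in\bar\Sc}\big[\tI(U_k;XVU_{\bar\Sc[k]}|V_kX_kY_k)+\tI(V_k;V_{\bar\Sc[k]})\big]\label{eq:LC}
\end{align}
for all $\Sc\subseteq\Dc\subseteq\{2,\ldots,K-1\}$, and
\begin{equation}\label{eq:LCf}
\sum_{k\in\Ec}\big[\tI(U_k;Y_k|V_kX_k)-\tI(V_k;V_{\Ec[k]})-\tI(U_k;U_{\Ec[k]}V_{\Ec}|V_k)\big]>0
\end{equation}
for all nonempty $\Ec\subseteq\{2,\ldots,K\}$.
\end{MyTheorem}

Without checks, this is \cite[Thm.~1]{LeeChung} for one destination.

We next show that interference from downstream relays can cost nothing at all. Let nodes $1,\ldots,m$ form a chain, where $m\ge2$, and let the relays in $\Jc=\{m+1,\ldots,K-1\}$ assist its last hop. All inputs take values in $\Fq$, the destination observes $Y_K=(Y',Y''_{\Jc})$, and the channel is
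\begin{equation}\label{eq:class}
\prod_{k=2}^mP(y_k|t_k)\cdot P(y_{\Jc}y'|x_m)\cdot\prod_{j\in\Jc}P(y''_j|x_j),\qquad t_k=x_{k-1}+\sum_{j=k+1}^{K-1}h_{jk}x_j,
\end{equation}
with arbitrary gains $h_{jk}\in\Fq$. Let $c_k$ be the capacity of $P(y_k|t_k)$ for $k\le m$, let $c_j$ be that of $P(y''_j|x_j)$ for $j\in\Jc$, and let
\begin{equation}\label{eq:Cstar}
C^*=\max_{P(x_m)}\min_{\Ec\subseteq\Jc}\Big\{I(X_m;Y_{\Jc\setminus\Ec}Y')+\sum_{j\in\Ec}c_j\Big\}.
\end{equation}

\begin{MyTheorem}\label{thm:cap}
{\it (Capacity)} Suppose that $Y_{\Jc}$ is a function of $(X_m,Y')$, and that the uniform distribution attains each of $c_2,\ldots,c_{K-1}$ and $C^*$. Then, for all gains $h_{jk}$, the capacity of \eqref{eq:class} is $\min\{c_2,\ldots,c_m,C^*\}$, and Theorem~\ref{thm:main} achieves it.
\end{MyTheorem}

The condition on $Y_{\Jc}$ is that of Kim's deterministic relay channel \cite{Kim}.

To compare with earlier work, let $R_{\rm old}$ be the supremum of the following rates:
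\begin{enumerate}
\item[(i)] those achieved by any codes with which at least one relay, as well as the destination, can decode $W$ reliably;
\item[(ii)] those given by \eqref{eq:main} with $M=1$ and no checks;
\item[(iii)] those given by \eqref{eq:LC} with no checks, with time sharing allowed and \eqref{eq:LCf} not required.
\end{enumerate}
Families (i) and (ii) cover the mixed rates of \cite{HouKramer}, \cite{MaricHui}, \cite{WuXie}, \cite{BP} and NNC. Family (iii) covers \cite{LeeChung} and \cite{DDF}.

Consider two channels with binary inputs:
\begin{align}
&Y_2=X_1\oplus X_3\oplus Z_2, &&Y_3=Z_3, &&Y_4=(X_2\oplus Z_3,\ X_3\oplus Z_4),\label{eq:A}\\
&Y_2=X_3\oplus Z_2, &&Y_3=Z_3, &&Y_4=(X_1\oplus Z_3,\ X_2\oplus Z_4).\label{eq:B}
\end{align}
The noises are independent, $Z_3$ is uniform, and $Z_2,Z_4$ are Bernoulli($p$). As in \cite{ARY}, one relay observes only noise that affects the destination. Let $c=1-H(Z_2)$.

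\begin{MyTheorem}\label{thm:sep}
{\it (Gain over earlier bounds)} Let $1/4\le p<1/2$. Both channels have capacity $c$, and Theorem~\ref{thm:main} achieves it. On the other hand, $R_{\rm old}\le c/2$ for channel \eqref{eq:A}, and $R_{\rm old}\le(1-2p)c$ for channel \eqref{eq:B}.
\end{MyTheorem}

\begin{MyRemark}
Channel \eqref{eq:A} belongs to the class of Theorem~\ref{thm:cap}, and two is the largest possible gain in that class. Indeed, \eqref{eq:main} without checks gives half of capacity if the chain uses DF, $\hat Y_j=Y_j$ for $j\in\Jc$, and $Q$ silences the relays in $\Jc$ half of the time.
\end{MyRemark}

\begin{MyRemark}
On channel \eqref{eq:B} the gain is unbounded as $p\to1/2$. The optimal code there is simple: node $2$ decodes the codeword of node $3$ and forwards it. The example shows that the earlier formulas do not capture this operation.
\end{MyRemark}

\section{Gaussian Channel}
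We use the model of \cite{MaricHui},
\begin{align}
Y_2&=h_{12}X_1+h_{32}X_3+Z_2,\nonumber\\
Y_3&=h_{13}X_1+h_{23}X_2+Z_3,\nonumber\\
Y_4&=h_{14}X_1+h_{24}X_2+h_{34}X_3+Z_4,\label{eq:G}
\end{align}
with real signals, independent unit-variance Gaussian noises and average power constraints $P_i$. Let $s_{ij}=h_{ij}^2P_i$ and $C(x)=\frac12\log(1+x)$.

Assume $s_{12},s_{32}>0$. Node $3$ puts a fraction $\alpha\in(0,1)$ of its power into $X_{30}$ and quantizes with noise variance $\hat N>0$. With $\bar\alpha=1-\alpha$, let
\begin{equation*}
\kappa=C(1/\hat N),\qquad r_1=\frac12\log\Big(\frac{s_{12}}{s_{12}+\alpha s_{32}}+\frac{s_{12}}{1+\bar\alpha s_{32}}\Big),\qquad r_3=r_1+\frac12\log\frac{\alpha s_{32}}{s_{12}}.
\end{equation*}
Here $r_1$ and $r_3$ have the form of the lattice rates in \cite{NCL}. We show in the Appendix that Theorem~\ref{thm:two}(b) achieves every $R$ with
\begin{align}
R&<C\Big(s_{14}+s_{24}+\frac{s_{13}+s_{23}+P_1P_2(h_{13}h_{24}-h_{23}h_{14})^2}{1+\hat N}\Big),\nonumber\\
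R&<C(s_{14}+s_{24}+s_{34})-\kappa,\nonumber\\
R&<r_1+\min\Big\{0,\ C\Big(\frac{s_{34}}{1+s_{14}}\Big)-\kappa,\ r_3+C(\bar\alpha s_{34})-\kappa\Big\},\nonumber\\
R&<r_3+C(s_{14}+s_{24}+\bar\alpha s_{34})-\kappa.\label{eq:Grate}
\end{align}

\begin{MyTheorem}\label{thm:gauss}
{\it (Arbitrary interference gain)} Let $h_{13}=h_{14}=0$, $C_0=C(\min\{s_{12},s_{23}+s_{24}\})$ and $0<\epsilon\le1$. If $s_{12}\ge1/\epsilon$ and $s_{34}\ge8\epsilon^{-2}2^{2C_0}$, then for every $h_{32}$ the capacity lies between $C_0-\log(1+\epsilon)$ and $C_0$.
\end{MyTheorem}

\begin{MyRemark}\label{rem:G}
Take $h_{13}=h_{14}=0$, $s_{12}=2s$, $s_{23}=s_{24}=s$, $s_{32}=s^{1/2}$ and $s_{34}=s^{5/4}$, and let $s\to\infty$. Theorem~\ref{thm:gauss} with $\epsilon=5s^{-1/8}$ shows that the capacity is $\frac12\log(2s)+o(1)$. Now evaluate the rates of \cite{MaricHui} and \cite{WuXie} with jointly Gaussian variables, additive quantization noise and no time sharing. We show in the Appendix that they are at most $\frac12\log(4s/3)+o(1)$, so they stay at least $0.29$ bit below capacity in the limit. Unlike Theorem~\ref{thm:sep}, this comparison covers only the stated choice of distributions.
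\end{MyRemark}

\section{Discussion and Future Work}
Parity checks on the inputs change the mixed relaying bounds by the explicit correction \eqref{eq:tI}. A check on one relay's input reproduces rate splitting. A check shared by several nodes lets a relay remove noise without separating the signals. This achieves capacity in networks of any size from the class of Theorem~\ref{thm:cap}, including one on which every code with a DF relay loses half of the rate.

We have not bounded the field size, the number of checks or the auxiliary alphabets needed to optimize Theorem~\ref{thm:main}. It also remains open how masked decoding is best balanced against coherent transmission in Gaussian networks with a direct source--destination link.

\section{Appendix: Proofs}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:pdf}}
We treat $n$ channel uses as one symbol and restrict these symbols to cosets. The code of \cite{WuXie} then serves as an outer code, and we compute its rate as $n\to\infty$.

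{\it Codebook generation:} Bold letters denote $n$ i.i.d.\ copies of the single-letter variables, and $\bv A_g$ is viewed as an $n\times d_g$ matrix. Let $\Hm=(\Hm_1,\ldots,\Hm_G)$ be uniformly random matrices over $\Fq$, independent of each other and of all other variables. The matrix $\Hm_g$ has $n$ columns and $n_g=\lceil(n\rho_g+n^{2/3})/\log q\rceil$ rows. Collect the matrices and the syndromes in
\begin{equation*}
\Sigma=(\Hm_g,\ \Hm_g\bv A_g)_{g=1}^G .
\end{equation*}
The pair $(\bv Q,\Sigma)$ will be the time-sharing variable of the outer code. Its values are therefore fixed in advance and known to all nodes, and the inputs are drawn conditionally on it.

Given $\Hm$, each column of $\Hm_g\bv A_g$ depends only on $\bv X_{1:M}$ or only on one $\bv X_j$. Hence $\bv X_{1:M}$ and the $\bv X_j$, $j\in\Nc$, are independent given $(\bv Q,\Sigma)$, as \eqref{eq:pmf} requires.

We use one property of the matrices. Let $\bv a,\bv a'$ be two values of $(\bv A_g)_g$, let $\Lambda$ be a tuple of subspaces, and define the {\it agreement tuple} $L$ by $L_g=\{\ell\in\Lambda_g:\bv a_g\ell=\bv a'_g\ell\}$. The space $(\bv a_g-\bv a'_g)\Lambda_g$ has dimension $\dim\Lambda_g-\dim L_g$. Therefore
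\begin{equation}\label{eq:coll}
P\big[\Hm_g\bv a_g\ell=\Hm_g\bv a'_g\ell\text{ for all }g\text{ and }\ell\in\Lambda_g\big]=\prod_gq^{-n_g(\dim\Lambda_g-\dim L_g)}\le2^{-n(\rho(\Lambda)-\rho(L))}.
\end{equation}
If $L\ne\Lambda$, the bound holds with a further factor $2^{-n^{2/3}}$.

\begin{MyLemma}\label{lem:ent}
For any finite-valued $B,B',D$ jointly distributed with the $A_g$, we have $\frac1nI(\bv B;\bv B'|\bv D\Sigma)\to\tI(B;B'|D)$.
\end{MyLemma}
\begin{IEEEproof}
Since $H(\bv B|\Sigma)=nH(B)+H(\Sigma|\bv B\Hm)-H(\Sigma|\Hm)$, it suffices to show that $\frac1nH(\Sigma|\bv B\Hm)\to\sigma(B)$ for every $B$.

Given $\Hm$ and $\bv A_L$, the matrix $\Hm_g\bv A_g$ is determined by $d_g-\dim L_g$ further vectors in $\Fq^{n_g}$. So, for every $L$,
\begin{equation*}
H(\Sigma|\bv B\Hm)\le nH(A_L|B)+n(\rho(F)-\rho(L))+o(n).
\end{equation*}

For the lower bound, write
\begin{align*}
H(\Sigma|\bv B\Hm)&=E\Big[-\log\sum_{\bv a'}P(\bv a'|\bv B)\,1\{\Hm_g\bv a'_g=\Hm_g\bv A_g\text{ for all }g\}\Big]\\
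&\ge E\Big[-\log\sum_LP(\bv A_L|\bv B)\,2^{-n(\rho(F)-\rho(L))}\Big]\\
&\ge E\Big[\min_L\big\{-\log P(\bv A_L|\bv B)+n(\rho(F)-\rho(L))\big\}\Big]-O(1).
\end{align*}
The first inequality uses Jensen's inequality for the average over $\Hm$, and \eqref{eq:coll} with $\Lambda=F$: the sequences $\bv a'$ whose agreement tuple with $\bv A$ is $L$ have total probability at most $P(\bv A_L|\bv B)$. The second holds because the number of tuples $L$ does not depend on $n$. Each $-\log P(\bv A_L|\bv B)$ has mean $nH(A_L|B)$ and variance $O(n)$. The last line is thus at least $n\sigma(B)-O(\sqrt n)$.
\end{IEEEproof}

In particular, $\tI$ is nonnegative and obeys the chain rule.

{\it Decoding at the relays:} The next lemma adapts the achievability part of \cite[Thm.~1]{Lalitha} to several matrices and side information.

\begin{MyLemma}\label{lem:dec}
Suppose that $H(A_\Lambda|A_LB)\le\rho(\Lambda)-\rho(L)$ for all $L\subseteq\Lambda$. Then $\bv A_\Lambda$ can be recovered from $(\bv B,\Sigma)$ with error probability tending to zero.
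\end{MyLemma}
\begin{IEEEproof}
A value $\bv t$ of $\bv A_\Lambda$ determines a value $\bv t_L$ of $\bv A_L$ for each $L\subseteq\Lambda$. Call $\bv t$ plausible if
\begin{equation*}
P(\bv t|\bv t_L\bv B)\ge2^{-nH(A_\Lambda|A_LB)-n^{2/3}/2}\quad\text{for all }L\subseteq\Lambda.
\end{equation*}
The decoder outputs a plausible value whose syndromes agree with $\Sigma$. By Chebyshev's inequality, the true value is plausible with probability tending to one.

For each $L\ne\Lambda$, at most $2^{nH(A_\Lambda|A_LB)+n^{2/3}/2}$ plausible values have agreement tuple $L$ with the true value. Plausibility does not depend on $\Hm$. By \eqref{eq:coll} and the hypothesis, the probability that one of these values has the right syndromes is at most $2^{-n^{2/3}/2}$. A union bound over $L$ completes the proof.
\end{IEEEproof}

By \eqref{eq:dec}, relay $j\in\Nc$ can form from $(\bv X_j,\bv Y_j,\bv Q,\Sigma)$ an estimate $\bv T'_j$ with $P[\bv T'_j\ne\bv T_j]\to0$. Let $\hat{\bv Y}'_j$ be the result of applying the test channel symbol by symbol to $(\bv X_j,\bv Y_j,\bv T'_j,\bv Q)$. This is an admissible test channel for the $n$-letter network, because it uses only variables known at node $j$.

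{\it Outer code:} Apply \cite[Thm.~2.2]{WuXie}, as stated in Remark~\ref{rem:WX}, to the $n$-letter network. Every code for that network is a code for the original one. Hence $R$ is achievable if, for all $k$ and $\Sc$,
\begin{equation}\label{eq:nletter}
nR<I(\bv X_{1:M}\bv X_{\Sc};\hat{\bv Y}'_{\Sc^c}\bv Y_k|\bv X_{k:M}\bv X_{\Sc^c}\bv Q\Sigma)-I(\hat{\bv Y}'_{\Sc};\bv Y_{\Sc}\bv T'_{\Sc}|\bv X_{1:M}\bv X_{\Dc}\hat{\bv Y}'_{\Sc^c}\bv Y_k\bv Q\Sigma).
\end{equation}
We inserted $\bv T'_{\Sc}$ in the last term, which is allowed because it is a function of $\bv Y_{\Sc}$ and the conditioning variables.

Couple the test channels so that $\hat{\bv Y}'_j=\hat{\bv Y}_j$ whenever $\bv T'_j=\bv T_j$. By Fano's inequality, removing the primes changes every joint entropy given $\Sigma$ by $o(n)$. By Lemma~\ref{lem:ent}, the right side of \eqref{eq:nletter} divided by $n$ then tends to the right side of \eqref{eq:main}. There are finitely many constraints, so \eqref{eq:nletter} holds for large $n$. This proves Theorem~\ref{thm:main}.

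For Theorem~\ref{thm:pdf}, use \cite[Thm.~1]{LeeChung} as the outer code. Given a value of $\Sigma$, the input distribution is a function of $(\bv x_1,\bv u,\bv v)$ times a product of functions of $(\bv x_k,\bv v_k)$. It therefore has the required form. That theorem has no time-sharing variable, so we apply it to many independent $n$-letter symbols at once. Each symbol is assigned a fixed value of $\Sigma$, with frequencies approaching the distribution of $\Sigma$. All terms add over these symbols, and so their averages approach the terms conditioned on $\Sigma$. Lemmas~\ref{lem:ent} and~\ref{lem:dec} and the same coupling now give \eqref{eq:LC} and \eqref{eq:LCf}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:two}}
{\it Part (a):} Take $M=2$, constant $Q$ and $T_3$, and one check with $A=X_{30}$, whose alphabet we embed in a field. Let $\rho=H(X_{30})-R_{30}$ with $0\le R_{30}\le H(X_{30})$. Then $\sigma(B)=\min\{\rho,H(X_{30}|B)\}$.

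Node $2$ uses $\Dc=\emptyset$. Since $\sigma(\bar X)=\sigma(X_2)=\rho$, its bound is
\begin{align*}
\tI(X_1;Y_2|X_2)&\ge I(X_1;Y_2|X_2)+\min\{\rho,H(X_{30}|X_2Y_2)\}-H(X_{30}|\bar XY_2)\\
&=\min\{I(X_1X_{30};Y_2|X_2)-R_{30},\ I(X_1;Y_2|X_2X_{30})\}.
\end{align*}
The destination uses $\Dc=\{3\}$. The set $\Sc=\emptyset$ gives \eqref{eq:c1}, and $\Sc=\{3\}$ gives
\begin{equation*}
R<\min\{I(\bar XX_3;Y_4),\ R_{30}+I(\bar XX_{31};Y_4|X_{30})\}-\kappa.
\end{equation*}
It remains to find $R_{30}\in[0,H(X_{30})]$ with
\begin{equation*}
R+\kappa-I(\bar XX_{31};Y_4|X_{30})<R_{30}<I(X_1X_{30};Y_2|X_2)-R.
\end{equation*}
This interval is nonempty by \eqref{eq:a2}. Its right end is positive by \eqref{eq:a1}, and its left end is below $I(X_{30};Y_4)\le H(X_{30})$ by \eqref{eq:c2}. So a suitable $R_{30}$ exists.

{\it Part (b):} Take $M=1$, constant $Q$ and $T_3$, $\Dc=\{2,3\}$, and one check with $A=(X_1,X_{30})$ and $\rho=H(X_1+X_{30}|X_2Y_2)$. Then $T_2=X_1+X_{30}$ is decodable, and we set $\hat Y_2=T_2$. The second term of \eqref{eq:main} is conditioned on all inputs. It equals $\kappa$ if $3\in\Sc$ and zero otherwise.

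Let $O=(\hat Y_{\Sc^c},Y_4)$. Because $A_L$ is a function of the inputs, the first term of \eqref{eq:main} is the minimum over subspaces $L\subseteq\Fq^2$ of
\begin{equation}\label{eq:cut}
I(X_1X_{\Sc};A_LO|X_{\Sc^c})+\rho(2-\dim L)-\sigma(X_{\Sc^c}).
\end{equation}
Let $L^+$ be the span of $L$ and $(1,1)$ if $2\notin\Sc$, and let $L^+=L$ otherwise. Then $(A_L,O)$ determines $A_{L^+}$. Let $L_0$ be the line spanned by $(0,1)$.

Suppose first that $3\notin\Sc$, so that $\sigma(X_{\Sc^c})\le\rho$. If $L^+\not\subseteq L_0$, then $(A_L,O,X_3)$ determines $X_1$, and \eqref{eq:cut} is at least $H(X_1)-\rho=r_1$. Otherwise $\Sc=\{2\}$ and $\dim L\le1$, and \eqref{eq:cut} is at least the right side of \eqref{eq:c1}.

Suppose next that $3\in\Sc$. Since $\sigma(X_{\Sc^c})\le2\rho$, \eqref{eq:cut} is at least $I(X_1X_{\Sc};A_{L^+}Y_4|X_{\Sc^c})-\rho\dim L^+$. There are four cases.
\begin{itemize}
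\item If $L^+=\{0\}$, then $\Sc=\{2,3\}$ and this equals $I(\bar XX_3;Y_4)$.
\item If $L^+=L_0$, then $\Sc=\{2,3\}$ and it equals $r_3+I(\bar XX_{31};Y_4|X_{30})$.
\item If $L^+$ is another line, then $(A_{L^+},X_3)$ determines $X_1$. By the chain rule, the expression is at least $I(X_{\Sc};Y_4|X_{\Sc^c})+H(X_1)-\rho\ge r_1+I(X_3;Y_4|X_2)$.
\item If $L^+=\Fq^2$, it is at least $r_1+r_3+I(X_{31};Y_4|\bar XX_{30})$.
\end{itemize}
Thus \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:b1}--\eqref{eq:b4} imply \eqref{eq:main}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:cap}}
{\it Converse:} We use the cut-set bound \cite{CoverThomas}. For the cut $\{1,\ldots,k-1\}$ with $k\le m$, the only output on the far side that depends on the near side is $Y_k$. Its value is therefore at most $c_k$. The value of the cut $\{1,\ldots,m\}\cup\Ec$ is at most the expression in braces in \eqref{eq:Cstar}.

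{\it Achievability:} Let $c=\min\{c_2,\ldots,c_m\}$. Take $M=1$, $\Dc=\Nc$, independent uniform inputs, and one check with $A=X_{1:K-1}$ and $\rho=\log q-c$. For $k\le m$, the sum $T_k$ in \eqref{eq:class} is decodable, since $H(T_k|Y_k)=\log q-c_k\le\rho$. Set $\hat Y_k=T_k$ for $k\le m$. For $j\in\Jc$, take $T_j$ constant and $\hat Y_j=Y_j$. All these variables are functions of the inputs and $Y_K$, so the second term of \eqref{eq:main} is zero.

Let $X_{-i}$ denote all inputs except $X_i$. From \eqref{eq:sigma}, $\sigma(OX_{-i})=\min\{\rho,H(X_i|OX_{-i})\}$ for any $O$. Therefore
\begin{equation}\label{eq:clip}
\tI(X_i;O|X_{-i})=\min\{I(X_i;O|X_{-i}),\ c\}.
\end{equation}

If some relay of the chain is outside $\Sc$, let $k$ be the first one. By the chain rule and nonnegativity, the first term of \eqref{eq:main} is at least $\tI(X_{k-1};T_k|X_{-(k-1)})=c$.

Otherwise $\Sc=\{2,\ldots,m\}\cup\Ec$ with $\Ec\subseteq\Jc$. Put $O_m=(Y_{\Jc\setminus\Ec},Y')$ and $O_j=Y''_j$ for $j\in\Jc$, and let $O_i$ be constant for $i<m$. The pairs $(\bv X_i,\bv O_i)$ are independent given $\Sigma$. By Lemma~\ref{lem:ent} and \eqref{eq:clip}, the first term of \eqref{eq:main} equals
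\begin{equation*}
\sum_{i\in\{m\}\cup\Ec}\min\{I(X_i;O_i),c\}\ \ge\ \min\{C^*,c\}.
\end{equation*}
Every rate below $\min\{C^*,c\}$ is thus achievable. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:sep}}
Write $Y_4=(Y',Y'')$ and $\delta=1-2p\le1/2$.

{\it Capacity:} In both channels $I(X_1X_2X_3;Y_4)\le c$, which gives the converse. Channel \eqref{eq:A} is covered by Theorem~\ref{thm:cap} with $m=2$ and $c_2=c_3=C^*=c$. For channel \eqref{eq:B}, take $M=1$, $\Dc=\{2,3\}$, uniform inputs, $A=X_3$, $\rho=1-c$, $\hat Y_2=T_2=X_3$ and $\hat Y_3=Y_3$. The second term of \eqref{eq:main} is zero. The first is at least $1$ if $3\notin\Sc$. It equals $1-\rho=c$ for $\Sc=\{3\}$, and $I(X_1X_2X_3;Y_4)=c$ for $\Sc=\{2,3\}$.

{\it Family (i):} The output sequence of node $3$ is independent of $W$, and in channel \eqref{eq:B} so is that of node $2$. We need only consider channel \eqref{eq:A} with node $2$ decoding. There $X_3^n$ is a function of $Z_3^n$. Let $\mu=I(X_3^n;Y''^n)=H(X_3^n\oplus Z_4^n)-nH(Z_4)$. Then
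\begin{equation*}
I(W;Y_2^n)\le n-H(X_3^n\oplus Z_2^n)=nc-\mu.
\end{equation*}
Each $Z_{3,i}$ is independent of $(W,Y'^{\,i-1},X_{2,i})$, so $H(Y'^n|W)=n$. Also, $Y''^n$ is independent of $W$, and $(W,Y'^n)-X_3^n-Y''^n$ is a Markov chain. Hence
\begin{equation*}
I(W;Y_4^n)\le n-H(Y'^n|WY''^n)=I(Y'^n;Y''^n|W)\le\mu.
\end{equation*}
Adding the two bounds and using Fano's inequality gives $2R\le c$.

{\it Family (iii):} Let $\Omega=(X,U,V)$ and $\Gamma_k=(U_k,V_k)$. By the factorization of the distribution, the first two terms of \eqref{eq:LC} add up to
\begin{equation*}
H(U_{\bar\Sc}|V_{\bar\Sc})-H(U_{\bar\Sc}|X_1V)+I(\Omega;\hat Y_{\bar\Dc}Y_4|\Gamma_{\bar\Sc}X_{\bar\Dc}).
\end{equation*}
For the same reason,
\begin{equation*}
I(U_k;XVU_{\bar\Sc[k]}|V_kX_kY_k)=H(U_k|V_k)-I(U_k;Y_k|V_kX_k)-H(U_k|X_1VU_{\bar\Sc[k]}).
\end{equation*}
So \eqref{eq:LC} becomes
\begin{equation}\label{eq:LC2}
R<\sum_{k\in\bar\Sc}e_k+I(\Omega;\hat Y_{\bar\Dc}Y_4|\Gamma_{\bar\Sc}X_{\bar\Dc})-I(\hat Y_{\Dc};Y_{\Dc}|\Omega\hat Y_{\bar\Dc}Y_4),
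\end{equation}
where $e_k=I(U_k;Y_k|V_kX_k)-I(\Gamma_k;\Gamma_{\bar\Sc[k]})$. The variable $\hat Y_4$ is generated from $(\Gamma_4,Y_4)$ and can be dropped.

Since $Y_3$ is independent of $\Omega$, we have $e_3=-I(\Gamma_3;\Gamma_{\bar\Sc[3]})\le0$. The output $Y'$ is independent of $(\Omega,Y_2,\hat Y_2,Y'')$. Thus $I(U_4;Y_4|V_4)\le I(\Gamma_4;Y'')\le I(\Gamma_4;V_i)$, where $i=3$ for \eqref{eq:A} and $i=2$ for \eqref{eq:B}. It follows that $e_4\le0$ whenever $i\in\bar\Sc$.

Let $T=Y_2\oplus Z_2$, which is a function of the inputs, and define
\begin{equation*}
\gamma=I(T;\hat Y_2|\Gamma_2X_2)=I(\Omega;\hat Y_2|\Gamma_2X_2),\qquad\lambda=I(Y_2;\hat Y_2|T\Gamma_2X_2)=I(Y_2;\hat Y_2|\Omega Y_4).
\end{equation*}
For $\Dc=\{2,3\}$, the subtracted term in \eqref{eq:LC2} is at least $\lambda$. We claim that
\begin{equation}\label{eq:sdpi}
\gamma\le\delta\,I(Y_2;\hat Y_2|\Gamma_2X_2)=\delta(\gamma+\lambda).
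\end{equation}
This is an instance of the contraction bound of \cite{Cohen}, and we include the argument. Fix a value of $(\Gamma_2,X_2)$. Then $\hat Y_2-Y_2-T$ is a Markov chain, and
\begin{equation*}
\delta':=P[T=1|Y_2=1]-P[T=1|Y_2=0]=\delta\,{\rm Var}(T)/{\rm Var}(Y_2)\in[0,\delta].
\end{equation*}
So $T$ can be generated by copying $Y_2$ with probability $\delta'$ and drawing an independent bit otherwise. This gives $I(T;\hat Y_2)\le\delta I(Y_2;\hat Y_2)$, and averaging gives \eqref{eq:sdpi}.

For channel \eqref{eq:A}, let $\nu=I(X_3;Y''|V_3)$. Take $\Sc=\Dc=\emptyset$. Then
\begin{equation*}
e_2\le I(X_1X_2UV;Y_2)\le c-I(X_3;Y_2|X_1X_2UV)=c-\nu.
\end{equation*}
Given $(U,V,X_2,X_3)$, the pair $(\hat Y_3,Y_4)$ is independent of $(X_1,\hat Y_2)$, so the middle term of \eqref{eq:LC2} is at most $\gamma$. Hence $R<c-\nu+\gamma$. Next take $\Sc=\{2\}$ and $\Dc=\{2,3\}$. The middle term is $I(X_3;Y''|\Gamma_3\Gamma_4)=\nu$, so $R<\nu-\lambda$. Since $\delta\le1/2$, \eqref{eq:sdpi} gives $\gamma\le\lambda$. Adding the two bounds yields $2R<c$.

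For channel \eqref{eq:B}, take $\Sc=\emptyset$ and $\Dc=\{3\}$. Here $e_2\le I(\Gamma_2X_2;V_3)=I(\Gamma_2;V_3)$, so $e_2+e_3\le0$. Given $(U,V,X_2)$, the output $Y_4$ is independent of $(\Omega,\hat Y_2)$. Hence $R<\gamma$. The choice $\Sc=\Dc=\{2,3\}$ gives $R<I(\Omega;Y_4)-\lambda\le c-\lambda$. By \eqref{eq:sdpi},
\begin{equation*}
R<(1-\delta)\gamma+\delta(c-\lambda)\le\delta c.
\end{equation*}
In each channel we bounded a fixed convex combination of two constraints, for every distribution. The conclusions therefore persist under time sharing.

{\it Family (ii):} With $\Dc=\{2,3\}$ in \eqref{eq:main}, this is family (iii) with constant $U$ and $V$. If $2\notin\Dc$ for channel \eqref{eq:A}, or $3\notin\Dc$ for channel \eqref{eq:B}, the first term of \eqref{eq:main} is zero at $\Sc=\emptyset$. In the remaining cases, namely $\Dc=\{2\}$ for \eqref{eq:A} and $\Dc=\{3\}$ for \eqref{eq:B}, it is zero at $\Sc=\Dc$. \hfill$\blacksquare$

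\subsection{Proofs for the Gaussian Channel}
{\it Achievability of \eqref{eq:Grate}:} Let $G_1,G_2,G_3,G'$ be independent zero-mean Gaussian variables with variances $P_1,P_2,\alpha P_3,\bar\alpha P_3$. Let $[v]$ be $v$ rounded toward zero to the set $\Delta\mathbb Z\cap[-1/\Delta,1/\Delta]$. Take
\begin{equation*}
X_1=[h_{12}G_1]/h_{12},\quad X_2=[G_2],\quad X_{30}=[h_{32}G_3]/h_{32},\quad X_{31}=X_{30}+[G'],
\end{equation*}
and let node $3$ transmit $X_{31}$. Node $k$ keeps only $[Y_k]$, and $\hat Y_3=[[Y_3]+\hat Z]$, where $\hat Z$ is independent Gaussian noise of variance $\hat N$. These inputs have powers strictly below the constraints. Codewords drawn from their distribution thus meet the constraints with probability tending to one, and a codeword that does not is replaced by zeros.

Identify the integers $h_{12}X_1/\Delta$ and $h_{32}X_{30}/\Delta$ with elements of $\Fq$ for a prime $q>4/\Delta^2+1$. Their sum in $\Fq$ is then in one-to-one correspondence with the real sum $T=h_{12}X_1+h_{32}X_{30}$. Apply Theorem~\ref{thm:two}(b) and let $\Delta\to0$. All variables converge in mean square to their Gaussian counterparts, and the terms behave as follows.

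First, by the usual relation between quantized and differential entropy \cite{CoverThomas}, $H(X_1)+\log\Delta\to\frac12\log(2\pi es_{12})$ and $H(X_{30})+\log\Delta\to\frac12\log(2\pi e\alpha s_{32})$. Adding to $T$ an independent variable uniform on $(-\Delta/2,\Delta/2)$ shows that, for every $\beta$,
\begin{equation*}
H(T|[Y_2])+\log\Delta\le\tfrac12\log\Big(2\pi e\big(E(T-\beta[Y_2])^2+\Delta^2/12\big)\Big).
\end{equation*}
For the best $\beta$ in the Gaussian limit, the mean square error tends to $\big(\frac1{s_{12}+\alpha s_{32}}+\frac1{1+\bar\alpha s_{32}}\big)^{-1}$. So the lower limits of $r_1$ and $r_3$ are at least the stated values.

Second, $\kappa\le C\big(E([Y_3]-h_{13}X_1-h_{23}X_2)^2/\hat N\big)$, which tends to $C(1/\hat N)$.

Third, $X_1,X_2,X_{30},[G']$ are independent, so every other term can be written as an unconditional mutual information. Mutual information is lower semicontinuous under weak convergence, so the lower limit of each is at least its Gaussian value. These values give \eqref{eq:Grate}.

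{\it Proof of Theorem~\ref{thm:gauss}:} The cuts $\{1\}$ and $\{1,2\}$ give the upper bound. For the lower bound take $\hat N=\epsilon$, so that $\kappa\le\frac12\log(2/\epsilon)$ and $C(s_{34})-\kappa\ge C_0$. The first two lines of \eqref{eq:Grate} are then at least $C_0-C(\epsilon)$.

If $s_{32}\ge2\epsilon$, choose $\bar\alpha=\epsilon/s_{32}\le1/2$. Since $s_{12}\ge1/\epsilon$,
\begin{equation*}
r_1\ge\frac12\log\frac{s_{12}}{1+\epsilon}\ge C(s_{12})-\log(1+\epsilon).
\end{equation*}
Moreover,
\begin{equation*}
r_3+C(\bar\alpha s_{34})-\kappa\ge\frac12\log\Big(\frac{\alpha s_{32}}{1+\epsilon}\cdot\frac{\epsilon s_{34}}{s_{32}}\cdot\frac\epsilon2\Big)\ge\frac12\log\frac{\epsilon^2s_{34}}8\ge C_0.
\end{equation*}
So the third line of \eqref{eq:Grate} equals $r_1$, and the fourth is at least $C_0$.

If $s_{32}<2\epsilon$, use Theorem~\ref{thm:two}(a) with constant $X_{30}$ and independent Gaussian inputs, discretized by $[\cdot]$. It requires only the first two lines of \eqref{eq:Grate} and $R<C(s_{12}/(1+s_{32}))$. The last bound is at least $C(s_{12})-C(2\epsilon)\ge C_0-\log(1+\epsilon)$. \hfill$\blacksquare$

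{\it Proof of the comparison in Remark~\ref{rem:G}:} Let $x=2^{2R}/s$ and $\theta_k=1/(1+\hat N_k)$, where $\hat N_k$ is the quantization noise variance at node $k$. Quantization at node $k$ contributes $-\frac12\log(1-\theta_k)$ to the subtracted term. All bounds on $x$ below hold up to $o(1)$, uniformly in the parameters.

If node $3$ uses DF, then $R\le I(\bar X;Y_3|X_3)\le C(s)$. If node $3$ quantizes and the destination leaves it out of $\Dc$, then $R\le I(\bar X;Y_4)\le C(s)$. In both cases $x\le1$.

If both relays quantize and $2\notin\Dc$, then $R\le0$. If both quantize and $\Dc=\{2,3\}$, the sets $\Sc=\emptyset$ and $\Sc=\{2\}$ give $x\le\min\{2\theta_2,2(1-\theta_2)\}\le1$.

In the remaining case, node $2$ uses DF and \eqref{eq:c1} and \eqref{eq:c2} apply. From \eqref{eq:c1}, $x\le1+\theta_3$. If node $2$ uses $\Dc=\{3\}$, then $\Sc=\{3\}$ gives $x\le2(1-\theta_3)$, and so $x\le4/3$. If it uses $\Dc=\emptyset$, the rate is that of \cite{MaricHui} with constant $X_{30}$. For the rate of \cite{MaricHui} in general, let $t=h_{32}^2{\rm Var}(X_{31}|X_{30})\le\sqrt s$. Then \eqref{eq:a2} gives
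\begin{equation*}
2^{4R}\le\Big(1+\frac{2s+\sqrt s}{1+t}\Big)(1+s+ts^{3/4})(1-\theta_3)\le(1+2s+2\sqrt s)(1+s)(1-\theta_3).
\end{equation*}
Thus $x^2\le2(1-\theta_3)$. Together with $x\le1+\theta_3$, this gives $x\le\sqrt5-1<4/3$. \hfill$\blacksquare$

\end{document}
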